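# Agnostic Query Learning in Polynomial Time under High-Temperature Markov Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Membership queries give polynomial-time algorithms for learning DNF formulas and for agnostically learning decision trees, but these algorithms need the input bits to be independent or to have a tree-like dependence. Polynomial regression tolerates more dependence, but it does not run in polynomial time. We give a query learner that runs in polynomial time under every binary Markov random field of constant order whose interaction strength is below an explicit constant. The graph, its degrees and the external fields are arbitrary. The learner achieves error $\mathrm{opt}+\epsilon$ against halfspaces and decision trees, and it learns DNF formulas and intersections of halfspaces. Its basic step estimates the small core of an exponentially large kernel matrix from a sketch, as in fast kernel matrix approximation. We use this step first to locate a correlated frequency, and then on the independent proposals of a Metropolis chain. The same method runs in time $(n/\epsilon)^{O(\log\log(n/\epsilon))}$ under rapidly mixing fields, including bounded-degree ferromagnetic Ising models with bounded external fields up to the uniqueness threshold.

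## 1 Introduction

A learner with membership queries may ask for the label of any input. Under the uniform distribution, queries find all large Fourier coefficients of a function (Goldreich and Levin, 1989; Kushilevitz and Mansour, 1993). This primitive underlies the polynomial-time algorithms for DNF formulas (Jackson, 1997) and for agnostic learning of decision trees (Gopalan et al., 2008). For agnostic learning of halfspaces under the Gaussian distribution, queries reduce the time to $\mathrm{poly}(n)2^{\mathrm{poly}(1/\epsilon)}$ (Diakonikolas et al., 2024).

All of these algorithms rely on independent coordinates. Some assumption is needed, because queries do not help in distribution-free agnostic learning (Feldman, 2009). Markov random fields are the standard model of dependent bits, and Kanade and Mossel (2015) proposed extending uniform-distribution learning to them. So far, the efficient query algorithms cover restricted tree-like models, and the algorithms for richer graphs take super-polynomial time. This leaves the following question.

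**Question 1.** *Let $D$ be a distribution on $\{\pm1\}^n$ and let $f:\{\pm1\}^n\to\{\pm1\}$ be arbitrary. Suppose that*

- *A1: $D$ is a high-temperature Markov random field on an arbitrary graph;*
- *A2: we can sample from $D$ and evaluate $f$ at any point.*

*Can we compute a classifier that meets both requirements below?*

- *R1: Its error under $D$ is within $\epsilon$ of that of the best halfspace or size-$s$ decision tree, and is at most $\epsilon$ if $f$ is an $s$-term DNF.*
- *R2: It is found in time $\mathrm{poly}(n,s,1/\epsilon)$, and it is evaluated in polynomial time without queries.*

We show that the answer is yes. Our basic step resembles the fast SPSD approximation model of Wang, Zhang and Zhang (2016). Once a basis $\mathbf C$ is fixed, approximating a kernel matrix by $\mathbf C\mathbf U\mathbf C^T$ requires only the small core $\mathbf U$, and a sketch of the kernel is enough to compute it. We estimate such cores for kernels of size $2^k\times2^k$ for $k=1,\dots,n$. The eigenvectors of each core supply the next basis.

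### 1.1 Main Results

Consider an Ising model
$$D(x)\propto\exp\Big(\sum_{j<k}J_{jk}x_jx_k+\sum_j\theta_jx_j\Big)$$
in which $\max_j\sum_k|J_{jk}|$ is at most a constant below $1/4$. We meet R1 and R2 for every such model, with arbitrary $\theta$, and for its higher-order analogues (Theorem 5 and Corollary 6). If $\theta$ is bounded, the parameters need not be known (Remark 7).

At lower temperatures, a Poincaré inequality suffices for time $(ns/\epsilon)^{O(\log\log(ns/\epsilon))}$ (Theorem 8).

To our knowledge, no polynomial-time algorithm was known for any row of Table 1 under Ising models on general graphs, even of degree three.

*Table 1: Earlier results. Under the fields above, we solve each task in polynomial time.*

| Task | Earlier time | Earlier distribution |
|---|---|---|
| Halfspaces, agnostic | $\mathrm{poly}(n)2^{\mathrm{poly}(1/\epsilon)}$ | Gaussian |
| Decision trees, agnostic | polynomial | uniform |
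| DNF | polynomial | product; restricted tree networks |
| DNF | quasi-polynomial, without queries | spatially mixing fields of polynomial growth |

### 1.2 Paper Organization

Section 2 fixes notation, and Section 3 reviews earlier work. Section 4 develops the learner and states its guarantees. Section 5 treats rapidly mixing fields. All proofs are in the appendices.

## 2 Notation

Throughout, $n\ge2$ and $\gamma,\epsilon\in(0,1/2]$. Let $\mu=\mu_1\otimes\dots\otimes\mu_n$ be a product distribution of full support on $\{\pm1\}^n$. Let $\sigma_j$ be the standard deviation of $\mu_j$, and put $\chi_j(a)=(a-\mathbb E_{\mu_j}x_j)/\sigma_j$.

A *field of order $r$* is a distribution
$$D(x)\propto\mu(x)\prod_{Q}\psi_Q(x).$$
Here $Q$ ranges over subsets of $[n]$ of size at most $r$, and $\psi_Q(x)\in[e^{-\lambda_Q},1]$ depends only on $x_Q$. The field has *load at most $\alpha$*, where $\alpha>0$, if
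$$\sum_{Q\ni j}|Q|\,\lambda_Q\le\alpha\qquad\text{for all }j.$$
An Ising model has $r=2$ and load $4\max_j\sum_k|J_{jk}|$. The learner is given $\mu$, the $\psi_Q$, and samples from $D$.

A *phase* is a function $g_w(x)=e^{\mathrm i w\cdot x}$ with $w\in\mathbb R^n$. We write
$$\hat f(w)=\mathbb E_D[f\,\overline{g_w}],\qquad \rho(v)=\sum_j\sigma_j^2\sin^2v_j .$$
The *phase norm* $\|g\|_\Phi$ is the infimum of $\sum_w|a_w|$ over finite expansions $g=\sum_wa_wg_w$. The map $\mathrm{clip}$ projects onto $[-1,1]$, and $\mathrm{sign}(0)=1$.

Coordinates of $(\mathbb C^2)^{\otimes k}$ are indexed by sets $T\subseteq[k]$, and $*$ denotes the conjugate transpose. A *product vector* has the form $\mathbf c_1\otimes\dots\otimes\mathbf c_n$. A *tensor train* is a column of $\mathbf V_n$, where $\mathbf V_0=1$ and $\mathbf V_k=(\mathbf V_{k-1}\otimes\mathbf I_2)\mathbf W_k$. Only the small matrices $\mathbf W_k$ are stored. The recursion evaluates inner products with product vectors, and quadratic forms of Kronecker products, in polynomial time.

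Hidden constants, including exponents of polynomials, depend only on $r$ and $\alpha$. In Section 5 they also depend on the two constants introduced there. Time is counted in real arithmetic, with uniform random draws at unit cost and eigendecompositions at cubic cost.

## 3 Related Work

### 3.1 Sketching the Core

For a kernel matrix $\mathbf K$ and an orthonormal basis $\mathbf C$, the best core is $\mathbf C^T\mathbf K\mathbf C$. Wang et al. (2016) replace it by $(\mathbf S^T\mathbf C)^\dagger(\mathbf S^T\mathbf K\mathbf S)(\mathbf C^T\mathbf S)^\dagger$ for a sampling matrix $\mathbf S$, and they obtain approximate eigenvectors from the result. Their relative-error guarantee needs a sketch that grows with the square root of the matrix size, which would be exponential here. We need only additive error, and we use conditionally independent samples on the two sides. The matrix size then drops out.

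### 3.2 Most Relevant Work

Heidari and Khardon (2025) extend the Kushilevitz–Mansour search to Bayesian networks and learn DNF with queries under difference-bounded tree networks. Chandrasekaran et al. (2026) learn constant-depth circuits from random examples in quasi-polynomial time, under fields with strong spatial mixing and polynomial growth. Chandrasekaran and Klivans (2025) learn juntas under smoothed fields.

For independent coordinates, our sweep is a sampling version of TT-SVD (Oseledets, 2011) and of the improper learner for matrix product states of Bakshi et al. (2024). Its paired queries are those of Kushilevitz and Mansour. We treat that case as a starting point. Our contribution is the passage to dependent coordinates: the handling of side information in Lemma 1, and Lemmas 2–4.

### 3.3 Other Borrowed Tools

The auxiliary variables in Appendix B are those of Edwards and Sokal (1988). Sequential sampling from a tensor train follows Ferris and Vidal (2012), and we analyze it with a standard Hellinger affinity argument.

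Our chain uses the factorized Metropolis filter (Michel et al., 2014). Lemma 3 is a form of likelihood-ratio differentiation (Glynn, 1990). Tracing dependence backward in time comes from coupling from the past (Propp and Wilson, 1996) and information percolation (Lubetzky and Sly, 2016).

The boosting loop follows Trevisan et al. (2009) and Feldman (2010, 2012). Expanding a threshold in phases is classical; see Gopalan et al. (2015).

## 4 The Learner

### 4.1 Motivation

Halfspaces, decision trees and sums of terms all have polynomial phase norm. By boosting, it therefore suffices to solve a weak problem: given that $|\hat f(w)|\ge\gamma$ for an unknown $w$, find any bounded function that correlates with $f$.

Under a product distribution we would sweep through the coordinates, keeping a small space of functions of the prefix. This does not carry over to a field on an expander. In every ordering, linearly many edges cross the middle cut, so the law of the prefix changes with the suffix.

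We use two other sources of independence.

- **Conditioning.** Suitable conditioning leaves a constant fraction of the bits independent. A hypothesis learned on such a *window* says little about the rest of the cube, but the frequency $w$ is shared by all windows. This gives an estimate $w^0$ with $\rho(w-w^0)=O(\log(n/\gamma))$.
- **Proposals.** The proposals of a Metropolis chain are independent. Correlation with $g_v$ under $D$ becomes correlation with a product function of the proposals, at a cost of $e^{O(\rho(v))}$.

For $v=w-w^0$ this cost is polynomial.

### 4.2 Sweeping with Sketched Cores

Both settings are instances of the following definition. An *experiment* consists of:

- side information $\Xi$;
- variables $\omega_1,\dots,\omega_n$ that are independent given $\Xi$;
- a complex label $F=F(\Xi,\omega)$ with $|F|\le1$;
- real features $Y_j=Y_j(\Xi,\omega_j)$ with $\mathbb E[Y_j\mid\Xi]=0$.

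With $\nu_j=\mathbb E[Y_j^2\mid\Xi]$ and $\nu_T=\prod_{j\in T}\nu_j$, we require
$$\mathbb E\,\nu_T^2\le1\qquad\text{for all }T\subseteq[n].\tag{1}$$
We must be able to sample the variables and evaluate $F$ and the $Y_j$. Define
$$\mathbf y_k=\bigotimes_{j\le k}(1,Y_j),\qquad \mathbf m=\mathbb E[F\mathbf y_n],$$
$$\mathbf v_k=\mathbb E[F\mathbf y_k\mid\Xi,\omega_{>k}],\qquad \mathbf K_k=\mathbb E[\mathbf v_k\mathbf v_k^*].$$

**Algorithm 1 (The sweep, with parameter $\eta$).** Set $\tau=\eta^2/(12n)$ and $\mathbf V_0=1$. For $k=1,\dots,n$:

1. Set $\mathbf C_k=\mathbf V_{k-1}\otimes\mathbf I_2$.
2. Draw $\Xi$, $\omega_{>k}$, and two conditionally independent copies of $\omega_{\le k}$. Let $\mathbf z,\mathbf z'$ be the two values of $F\,\mathbf C_k^*\mathbf y_k$.
3. Let $\tilde{\mathbf U}_k$ be the Hermitian part of the average of $\mathbf z\mathbf z'^*$ over $\lceil8n\tau^{-6}\rceil$ fresh repetitions of step 2.
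4. Let $\mathbf W_k$ hold orthonormal eigenvectors of $\tilde{\mathbf U}_k$ for the eigenvalues that are at least $2\tau$. Abort if there are none or more than $\tau^{-2}$. Set $\mathbf V_k=\mathbf C_k\mathbf W_k$.

Output a uniformly random column $\boldsymbol\phi$ of $\mathbf V_n$.

**Lemma 1 (Sweep).** *Suppose a unit product vector $\mathbf c$ satisfies $|\mathbf c^*\mathbf m|\ge\eta$, and let $\eta'=\eta^5/(288n^2)$. With probability at least $\eta'$, Algorithm 1 outputs a unit tensor train with*
$$|\mathbf c^*\boldsymbol\phi|\ge\eta'\qquad\text{and}\qquad|\boldsymbol\phi^*\mathbf m|\ge\eta'.$$
*It uses $\mathrm{poly}(n/\eta)$ samples and operations.*

The proof is in Appendix A.

### 4.3 Locating the Frequency

We run the sweep on a window and read a partial estimate of $w$ from the resulting tensor train. We then merge the partial estimates that agree with a randomly chosen one. Appendix B gives the procedure and proves the following lemma.

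**Lemma 2 (Localization).** *Let $D$ have constant order and any constant load. Suppose $|f|\le1$ and $|\hat f(w)|\ge\gamma$. In time $\mathrm{poly}(n/\gamma)$ we can compute $w^0$ such that, with probability at least $(\gamma/n)^{O(1)}$,*
$$\rho(w-w^0)\le L,\qquad\text{where }L=O(\log(n/\gamma)).$$

### 4.4 Lifting to Independent Proposals

Draw $X_0\sim D$ and run $H$ steps of the following chain. At step $t$, draw a uniform site $j_t$, a proposal $a_t\sim\mu_{j_t}$, and uniform variables $\xi_{t,Q}\in[0,1]$ for $Q\ni j_t$. Let $X'$ be $X_{t-1}$ with bit $j_t$ set to $a_t$. Put $X_t=X'$ if
$$\xi_{t,Q}\,\psi_Q(X_{t-1})\le\psi_Q(X')\qquad\text{for all }Q\ni j_t,\tag{2}$$
and put $X_t=X_{t-1}$ otherwise.

The chain is reversible for $D$. Rule (2) does not involve $\mu$, and this yields an exact identity.

**Lemma 3 (Transfer).** *Let $Z_j=\sum_{t:j_t=j}\chi_j(a_t)$ and $\beta_j=\mathrm i\sigma_j\sin v_j$. For all $F:\{\pm1\}^n\to\mathbb C$, $v\in\mathbb R^n$ and $H\ge0$,*
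$$\hat F(v)=\mathbb E\Big[F(X_H)\prod_j\overline{\big(e^{\mathrm iv_jX_{0,j}}+\beta_jZ_j\big)}\Big].$$

The chain needs many updates per site to forget $X_0$, so $Z_j$ has large variance. At high temperature, however, most proposals cannot affect $X_H$.

Let $\Sigma=(j_t,\xi_{t,\cdot})_{t\le H}$ be the *schedule*. Call $Q\ni j_t$ *active* at time $t$ if $\xi_{t,Q}>e^{-\lambda_Q}$. Inactive factors always pass (2). Starting from $\mathcal B_H=[n]$, go backward in time:

- If $j_t\notin\mathcal B_t$, put $\mathcal B_{t-1}=\mathcal B_t$.
- Otherwise call step $t$ *relevant*. Form $\mathcal B_{t-1}$ from $\mathcal B_t$ by removing $j_t$ and then adding the sites of every active $Q$.

The *lifted experiment* with scale $\kappa$ has $\Xi=(\Sigma,X_0)$ and label $F(X_H)$. Its variable $\omega_j$ is the list of proposals at site $j$, and
$$Y_j=\kappa^{-1/2}\sum_{t\text{ relevant},\ j_t=j}\chi_j(a_t).$$

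**Lemma 4 (Lifting).** *Let $\alpha<1$ and $|F|\le1$. There is a constant $\kappa$ for which the lifted experiment satisfies (1) for every $H$. Suppose also that $|\hat F(v)|\ge\gamma$, $\rho(v)\le L$, and*
$$H\ge\frac n{1-\alpha}\Big(\kappa L+\log\frac{16n}{\gamma^2}\Big).$$
*Then some unit product vector $\mathbf c$ satisfies $|\mathbf c^*\mathbf m|\ge\frac\gamma2e^{-\kappa L/2}$.*

Both lemmas are proved in Appendix C.

### 4.5 Error Analysis

**Theorem 5 (Main Result).** *Fix $r$ and $\alpha<1$, and let $D$ be a field of order $r$ and load at most $\alpha$. Given queries to $f:\{\pm1\}^n\to[-1,1]$, in time $\mathrm{poly}(n/\gamma)$ we can compute $h:\{\pm1\}^n\to[-1,1]$ such that, with probability at least $0.9$,*
$$\sup_w\big|\mathbb E_D[(f-h)g_w]\big|\le\gamma\qquad\text{and}\qquad\big|\mathbb E_D[(f-h)\,\mathrm{sign}\,h]\big|\le\gamma .$$
*The function $h$ is evaluated in time $\mathrm{poly}(n/\gamma)$ without queries.*

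**Corollary 6.** *Let $f$ be Boolean and $B\ge1$. Run Theorem 5 with $\gamma=\epsilon/(B+1)$. With probability at least $0.9$, the following hold.*

*(a) For every Boolean $g$ with $\|g\|_\Phi\le B$,*
$$\mathbb P_D[\mathrm{sign}\,h\ne f]\le\mathbb P_D[g\ne f]+\epsilon.$$
*This covers halfspaces with $B=O(n\log n)$, decision trees with $s$ leaves with $B=s$, and parities with $B=1$.*

*(b) If $fG\ge1$ pointwise for a real $G$ with $\|G\|_\Phi\le B$, then $\mathbb P_D[\mathrm{sign}\,h\ne f]\le\epsilon$. This covers $s$-term DNF with $B=2s+1$, and intersections and majorities of $s$ halfspaces with $B=O(sn\log n)$.*

The proofs are in Appendix D.

**Remark 7.** Suppose that $D$ is an unknown Ising model of load at most $\alpha<1$ with bounded $\theta$. Its parameters can be estimated to accuracy $\delta$ from unlabeled samples in time $\mathrm{poly}(n/\delta)$ (Klivans and Meka, 2017). For small $\delta$, the estimate $\tilde D$ has load at most $(1+\alpha)/2$ and is within $O(n^2\delta)$ of $D$ in total variation. Run the learner for $\tilde D$ on samples from $D$. An inverse-polynomial $\delta$ makes the changes in its success probability and in all error rates as small as we wish.

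### 4.6 Algorithm and Time Complexity

**Algorithm 2 (The weak learner).**

1. Compute $w^0$ by Lemma 2, and set $F=f\,\overline{g_{w^0}}$.
2. Run Algorithm 1 on the lifted experiment, with $H$ from Lemma 4 and $\eta=\frac\gamma2e^{-\kappa L/2}$. Let $\boldsymbol\phi$ be the output.
3. Draw $o$ uniformly from $\{\pm1,\pm\mathrm i\}$. Draw and store a random seed for $H$ steps of the chain.
4. Output the following function $b$. On input $x$, use the seed to generate a history that ends at $X_H=x$ (Appendix D.1). Compute its features, and return
$$b(x)=\mathrm{clip}\Big(\tfrac{\eta'}4\,\mathrm{Re}\big(o\,\overline{g_{w^0}(x)}\,\boldsymbol\phi^*\mathbf y_n\big)\Big).$$

If the sweep aborts, output $b=0$. Since $\kappa$ is constant, $H=O(n\log(n/\gamma))$ and $\eta=(\gamma/n)^{O(1)}$. Every step therefore takes polynomial time. The learner of Theorem 5 calls Algorithm 2 polynomially many times.

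## 5 Extension to Rapidly Mixing Fields

Only Lemma 4 uses $\alpha<1$. We can replace that condition by a mixing condition, at a small cost in time. Say that $D$ has *Poincaré constant $C_P$ under all tilts* if every distribution $D'\propto D(x)e^{\theta\cdot x}$ satisfies
$$\mathrm{Var}_{D'}(\varphi)\le C_P\sum_j\mathbb E_{D'}\mathrm{Var}_{D'}(\varphi\mid x_{-j})\qquad\text{for all real }\varphi .$$

**Theorem 8.** *Fix $r$, $\alpha$, $C_P$ and $\mu_0>0$, where $\alpha$ may exceed one. Let $D$ have order $r$, load at most $\alpha$, and Poincaré constant $C_P$ under all tilts. Assume $\mu_j(\pm1)\ge\mu_0$ for all $j$. Then Theorem 5 and Corollary 6 hold with time $(n/\gamma)^{O(\log\log(n/\gamma))}$.*

The proof is in Appendix E. For Ising models, a Poincaré constant independent of $n$ and of the external field is known when any of these inequalities holds with constant slack:

- $\max_j\sum_k|J_{jk}|<1$ (Wu, 2006);
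- $\lambda_{\max}(J)-\lambda_{\min}(J)<1$ (Eldan et al., 2022);
- $(\Delta-1)\tanh(\max J_{jk})<1$, for $J\ge0$ and constant maximum degree $\Delta$ (Mossel and Sly, 2013).

Theorem 8 applies to all such models with bounded load and bounded $\theta$.

## 6 Concluding Remarks

We have shown that polynomial-time query learning survives weak dependence on an arbitrary graph. The same sketched-core sweep serves twice, first on windows and then on Metropolis proposals.

The learner is improper, and the exponents are large and not optimized. For rapidly mixing fields with $\alpha\ge1$ our bound falls short of polynomial by a $\log\log$ factor in the exponent. Removing it remains open, as does the case of unbounded load, such as the Sherrington–Kirkpatrick model.

## Appendix A. Proof of Lemma 1

Given $\Xi$, the products $\prod_{j\in T}Y_j$ are orthogonal, with squared norms $\nu_T$. By (1), $\mathbb E\nu_T\le1$. Hence
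$$\mathbb E[\mathbf y_n\mathbf y_n^T]\preceq\mathbf I,\tag{3}$$
and the same holds for the features of any subset of the sites. In particular $\|\mathbf m\|\le1$.

**The kernels have Frobenius norm at most one.** By Bessel's inequality given $(\Xi,\omega_{>k})$, the entries of $\mathbf v_k$ are $\sqrt{\nu_T}\,u_T$ with $\sum_T|u_T|^2\le1$. Let primes denote a fully independent copy. Cauchy–Schwarz, with the weights exchanged between the two copies, gives
$$|\mathbf v_k^*\mathbf v_k'|^2\le\Big(\sum_T|u_T|^2\nu_T'\Big)\Big(\sum_T|u_T'|^2\nu_T\Big).$$
The two factors have the same law. Therefore
$$\|\mathbf K_k\|_F^2=\mathbb E|\mathbf v_k^*\mathbf v_k'|^2\le\mathbb E\Big(\sum_T|u_T|^2\nu_T'\Big)^2\le\sum_T\mathbb E|u_T|^2\;\mathbb E\nu_T'^2\le1.$$

**The cores are accurate.** Condition on $\mathbf C_k$, which has $c\le2\tau^{-2}$ orthonormal columns. The mean of $\mathbf z\mathbf z'^*$ is $\mathbf U_k=\mathbf C_k^*\mathbf K_k\mathbf C_k$. Let $\ell_T$ be the squared row norms of $\mathbf C_k$, which sum to $c$. Then
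$$\mathbb E\|\mathbf z\mathbf z'^*\|_F^2\le\mathbb E\Big(\sum_T\ell_T\nu_T\Big)^2\le c^2.$$
By Chebyshev's inequality, $\|\tilde{\mathbf U}_k-\mathbf U_k\|_F\le\tau$ except with probability $1/(2n)$. So with probability at least $1/2$, this holds at every step that is executed. Assume so from now on.

By Weyl's inequality, each retained eigenvalue corresponds to an eigenvalue of $\mathbf U_k$ that is at least $\tau$. Since $\|\mathbf U_k\|_F\le1$, at most $\tau^{-2}$ are retained. Let $\boldsymbol\Pi_k=\mathbf C_k\mathbf C_k^*-\mathbf V_k\mathbf V_k^*$ project onto the discarded space. Every $\mathbf a$ in its range satisfies $\mathbf a^*\mathbf K_k\mathbf a\le3\tau\|\mathbf a\|^2$.

**Little correlation is discarded.** For any $\mathbf a$ and $\mathbf d$, Cauchy–Schwarz and (3) give
$$|(\mathbf a\otimes\mathbf d)^*\mathbf m|=\Big|\mathbb E\Big[(\mathbf a^*\mathbf v_k)\,\mathbf d^*\bigotimes_{j>k}(1,Y_j)\Big]\Big|\le(\mathbf a^*\mathbf K_k\mathbf a)^{1/2}\|\mathbf d\|.$$
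Because $\mathbf c$ is a product vector, $(\boldsymbol\Pi_k\otimes\mathbf I)\mathbf c$ has the form $\mathbf a\otimes\mathbf d$ with $\mathbf a$ in the range of $\boldsymbol\Pi_k$. The projections $\boldsymbol\Pi_k\otimes\mathbf I$ are mutually orthogonal and sum to $\mathbf I-\mathbf V_n\mathbf V_n^*$. Thus
$$|\mathbf c^*(\mathbf I-\mathbf V_n\mathbf V_n^*)\mathbf m|\le\sqrt{3\tau}\sum_k\|(\boldsymbol\Pi_k\otimes\mathbf I)\mathbf c\|\le\sqrt{3\tau n}=\eta/2.$$
If some $\mathbf V_k$ were empty, the same bound would give $|\mathbf c^*\mathbf m|\le\eta/2$. So the algorithm does not abort, and $|\mathbf c^*\mathbf V_n\mathbf V_n^*\mathbf m|\ge\eta/2$.

Some column therefore has $|\mathbf c^*\boldsymbol\phi|\,|\boldsymbol\phi^*\mathbf m|\ge\eta\tau^2/2=\eta'$. Both factors are at most one, so each is at least $\eta'$. Such a column is output with overall probability at least $\tau^2/2\ge\eta'$. ∎

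## Appendix B. Proof of Lemma 2

Put $u_j(w)=\frac12\sigma_je^{2\mathrm iw_j}$. Then $\rho(w-w')=\sum_j|u_j(w)-u_j(w')|^2$. We write $u_j$ for the value at the true $w$.

### B.1 Windows

Draw $x\sim D$ and independent uniform $\xi_Q\in[0,1]$, and put $\zeta_Q=\xi_Q\psi_Q(x)$. The pair $(x,\zeta)$ has density proportional to $\mu(x)\prod_Q\mathbf 1[0\le\zeta_Q\le\psi_Q(x)]$. Let
$$A=\{j:\ \zeta_Q\le e^{-\lambda_Q}\text{ for all }Q\ni j\}.$$
Every constraint that involves a site of $A$ is vacuous. Hence, given the *window* $(A,x_{A^c})$, the bits $x_A$ have law $\bigotimes_{j\in A}\mu_j$.

Let $p_0=e^{-\alpha}/(2r)$. We claim that for all $\Delta\in[0,1]^n$ and $t\ge0$,
$$\mathbb P\Big[\sum_{j\in A}\Delta_j\le t\Big]\le\exp\Big(t-p_0\sum_j\Delta_j\Big).\tag{4}$$
Let $I_j$ indicate that $\xi_Q\le e^{-\lambda_Q}$ for all $Q\ni j$. Then $I_j\le\mathbf 1[j\in A]$ and $\mathbb EI_j\ge e^{-\alpha}$.

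Finner's inequality (1992) states that $\mathbb E\prod_jG_j\le\prod_j(\mathbb EG_j^r)^{1/r}$ for nonnegative functions $G_j$ of independent variables, when each variable enters at most $r$ of the functions. It gives
$$\mathbb Ee^{-\sum_j\Delta_jI_j}\le\prod_j\big(1-e^{-\alpha}\Delta_j/2\big)^{1/r}\le e^{-p_0\sum_j\Delta_j}.$$
Markov's inequality now proves (4).

### B.2 A Partial Estimate

Fix a window. Consider the experiment on the sites of $A$ with no side information, $\omega_j=x_j$, $Y_j=\chi_j(x_j)$ and label $f(x)$. It satisfies (1).

The vectors $\mathbf d_j^\pm=\sqrt{\mu_j(\pm1)}\,(1,\chi_j(\pm1))$ are orthonormal. In the basis $(1,\chi_j)$, the function $e^{\mathrm iw_jx_j}$ has the unit coefficient vector
$$\mathbf c_j=\sqrt{\mu_j(1)}\,e^{\mathrm iw_j}\mathbf d_j^++\sqrt{\mu_j(-1)}\,e^{-\mathrm iw_j}\mathbf d_j^-.$$
For $\mathbf c=\bigotimes_{j\in A}\mathbf c_j$ we have $|\mathbf c^*\mathbf m|=|\mathbb E[f\overline{g_w}\mid\text{window}]|$. This quantity is at most one and has mean at least $\gamma$. So it is at least $\gamma/2$ with probability at least $\gamma/2$.

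Run Algorithm 1 with $\eta=\gamma/2$. On such a window, $|\mathbf c^*\boldsymbol\phi|\ge\eta'$ with probability at least $\eta'$. Assume that this happens.

For $o\in\{\pm1,\pm\mathrm i\}$ put $\mathbf e_{j,o}=(o\,\mathbf d_j^++\mathbf d_j^-)/2$. Then $\sum_o\mathbf e_{j,o}\mathbf e_{j,o}^*=\mathbf I$, and
$$q_j(o):=|\mathbf e_{j,o}^*\mathbf c_j|^2=\tfrac14\big(1+2\,\mathrm{Re}(\bar ou_j)\big),\qquad\sum_oo\,q_j(o)=u_j.$$
On sequences $\mathbf o=(o_j)_{j\in A}$, define $\mathbf e_{\mathbf o}=\bigotimes_j\mathbf e_{j,o_j}$ and the distributions $p(\mathbf o)=|\mathbf e_{\mathbf o}^*\boldsymbol\phi|^2$ and $q=\bigotimes_jq_j$.

The marginals of $p$ are quadratic forms of the tensor train $\boldsymbol\phi$. We can therefore sample $\mathbf o\sim p$ one site at a time and record the conditional laws $p_j=p(\cdot\mid\mathbf o_{<j})$. Let $\hat u_j$ be the projection of $\sum_oo\,p_j(o)$ onto the disc of radius $1/2$. If the sweep aborted, set $\hat u=0$. We call $(A,\hat u)$ a *partial estimate*.

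To bound its error, first note that
$$\sum_{\mathbf o}\sqrt{p(\mathbf o)q(\mathbf o)}=\sum_{\mathbf o}|\mathbf c^*\mathbf e_{\mathbf o}|\,|\mathbf e_{\mathbf o}^*\boldsymbol\phi|\ge|\mathbf c^*\boldsymbol\phi|\ge\eta'.$$
Let $R_j=\sum_o\sqrt{p_j(o)q_j(o)}$, which is a function of $\mathbf o_{<j}$. Wherever $pq>0$,
$$\sqrt{p(\mathbf o)q(\mathbf o)}=\Big(\prod_jR_j\Big)\prod_j\frac{\sqrt{p_j(o_j)q_j(o_j)}}{R_j}.$$
The last product is a product of conditional probabilities, so it sums to at most one over $\mathbf o$. Sequences with $\prod_jR_j<\eta'/2$ thus contribute at most $\eta'/2$ to $\sum\sqrt{pq}$. By Cauchy–Schwarz, the remaining sequences have $p$-probability at least $\eta'^2/4$.

We have $|\hat u_j-u_j|^2\le\|p_j-q_j\|_1^2\le4(1-R_j^2)\le-8\log R_j$. So on the remaining sequences,
$$\mathrm{err}:=\sum_{j\in A}|\hat u_j-u_j|^2\le L_1:=8\log(2/\eta').$$
Call a partial estimate *good* if $\mathrm{err}\le L_1$. An empty $A$ is trivially good. We have shown that a partial estimate is good with probability at least $\delta:=\gamma\eta'^3/8$.

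### B.3 Merging

Draw independent partial estimates $(A_t,\hat u_t)$ for $t=0,\dots,M$. Here $M=\lceil C\delta^{-2}(n+\log(1/\delta))\rceil$ for a large absolute constant $C$. *Accept* $t\ge1$ if
$$\sum_{j\in A_0\cap A_t}|\hat u_{0,j}-\hat u_{t,j}|^2\le4L_1.$$
Let $\bar u_j$ be the average of $\hat u_{t,j}$ over accepted $t$ with $j\in A_t$, or zero if there are none. Choose $w_j^0$ to minimize $|u_j(w^0)-\bar u_j|$.

Put $L_2=(10L_1+\log(8M/\delta))/p_0$, and consider four events.

1. Estimate $0$ is good.
2. At least $\delta M/2$ of the other estimates are good.
3. No $t\ge1$ has both $\mathrm{err}_t>L_2$ and $\sum_{j\in A_0\cap A_t}|\hat u_{t,j}-u_j|^2\le10L_1$.
4. For every halfspace of $\mathbb R^n$, the fraction of $t\ge1$ for which it contains $\mathbf 1_{A_t}$ is within $\delta/8$ of the probability that it contains $\mathbf 1_A$.

Event 1 has probability at least $\delta$. Each of the others fails with probability at most $\delta/8$. For event 2 this is a Chernoff bound. For event 3 it is (4), applied to the independent set $A_0$, with a union bound over $t$. For event 4 it is uniform convergence for a class of VC dimension $n+1$. So all four hold with probability at least $\delta/2$. Assume that they do.

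Every good $t$ is accepted. Every accepted $t$ has error at most $2(4L_1)+2L_1=10L_1$ on $A_0\cap A_t$, and hence $\mathrm{err}_t\le L_2$. Let $\Delta_j=|\bar u_j-u_j|^2\in[0,1]$. By convexity,
$$\sum_{t\text{ accepted}}\ \sum_{j\in A_t}\Delta_j\le\sum_{t\text{ accepted}}\mathrm{err}_t .$$
At least half of the accepted indices, and so at least $\delta M/4$ indices, therefore satisfy $\sum_{j\in A_t}\Delta_j\le2L_2$. By event 4, a fresh window satisfies this inequality with probability at least $\delta/8$. By (4),
$$\sum_j\Delta_j\le\big(2L_2+\log(8/\delta)\big)/p_0=O(\log(n/\gamma)).$$
Finally, $|u_j(w^0)-u_j|\le2|\bar u_j-u_j|$, so $\rho(w-w^0)\le4\sum_j\Delta_j$. ∎

## Appendix C. Proofs of Lemmas 3 and 4

### C.1 Proof of Lemma 3

Let $x$ and $x'$ differ at site $j$. The flow under $D$ from $x$ to $x'$ is proportional to
$$\mu(x)\,\mu_j(x_j')\prod_Q\min\{\psi_Q(x),\psi_Q(x')\},$$
which is symmetric in $x$ and $x'$. So the chain is reversible, for every choice of $\mu$.

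For small real $z$, replace each proposal law $\mu_j$ by $(1+z_j\chi_j)\mu_j$. The new chain preserves the measure $D(x)\prod_j(1+z_j\chi_j(x_j))$. Written as a change of measure for the original chain, this says
$$\mathbb E_D\Big[F\prod_j(1+z_j\chi_j)\Big]=\mathbb E\Big[F(X_H)\prod_j\big(1+z_j\chi_j(X_{0,j})\big)\prod_t\big(1+z_{j_t}\chi_{j_t}(a_t)\big)\Big].$$
Both sides are polynomials in $z$. Comparing the coefficients of $\prod_{j\in T}z_j$ gives
$$\mathbb E_D\Big[F\prod_{j\in T}\chi_j\Big]=\mathbb E\Big[F(X_H)\prod_{j\in T}\big(\chi_j(X_{0,j})+Z_j\big)\Big].$$
Write $e^{\mathrm iv_jx_j}=\beta_j^0+\beta_j\chi_j(x_j)$. Multiply the last identity by the conjugate of $\prod_{j\in T}\beta_j\prod_{j\notin T}\beta_j^0$, and sum over $T$. ∎

### C.2 Proof of Lemma 4

**Moments.** Let $N_j$ count the relevant steps at site $j$, so that $\nu_j=N_j/\kappa$. The matrix $\mathbf R$ with entries $R_{jk}=\sum_{Q\ni j,k}\lambda_Q$ is symmetric and has row sums at most $\alpha$. Fix $T\subseteq[n]$, and set
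$$s_0=\tfrac12\log\tfrac1\alpha,\qquad\vartheta=\frac{(1-\sqrt\alpha)s_0}r,\qquad\boldsymbol\pi=\vartheta\sum_{k\ge0}(\alpha^{-1/2}\mathbf R)^k\mathbf 1_T.$$
Then $\boldsymbol\pi\ge0$ and $\boldsymbol\pi=\vartheta\mathbf 1_T+\alpha^{-1/2}\mathbf R\boldsymbol\pi$. Also $\|\boldsymbol\pi\|_\infty\le s_0/r$ and $\|\boldsymbol\pi\|_1\le s_0|T|$. Since $\pi(Q):=\sum_{k\in Q}\pi_k\le s_0$, we have $e^{\pi(Q)}-1\le\alpha^{-1/2}\pi(Q)$.

Reveal the schedule backward, and track the quantity
$$\exp\Big(\vartheta\cdot\#\{\text{relevant steps after time }t\text{ at sites of }T\}+\pi(\mathcal B_t)\Big).$$
An irrelevant step leaves it unchanged. At a relevant step at site $j$, the factors $Q\ni j$ are active independently, each with probability at most $\lambda_Q$. The quantity is then multiplied, in expectation, by at most
$$\exp\Big(\vartheta\mathbf 1_T(j)-\pi_j+\sum_{Q\ni j}\lambda_Q(e^{\pi(Q)}-1)\Big)\le\exp\big(\vartheta\mathbf 1_T(j)-\pi_j+\alpha^{-1/2}(\mathbf R\boldsymbol\pi)_j\big)=1.$$
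Hence $\mathbb E\exp(\vartheta\sum_{j\in T}N_j)\le e^{\|\boldsymbol\pi\|_1}\le e^{s_0|T|}$. Since $N^2\le2\vartheta^{-2}e^{\vartheta N}$, condition (1) holds with $\kappa=\sqrt{2e^{s_0}}/\vartheta$.

**Forgetting the start.** A relevant step removes one site from $\mathcal B_t$ and adds at most $\alpha$ sites in expectation. Step $t$ is relevant with probability $|\mathcal B_t|/n$. Therefore
$$\mathbb P[\mathcal B_0\ne\emptyset]\le\mathbb E|\mathcal B_0|\le ne^{-(1-\alpha)H/n}\le\gamma^2e^{-\kappa L}/16.$$
The restriction of $X_t$ to $\mathcal B_t$ is determined by $\Sigma$, by the restriction of $X_{t-1}$ to $\mathcal B_{t-1}$, and, if step $t$ is relevant, by $a_t$. By induction, $X_H$ depends only on $\Sigma$, the relevant proposals, and the restriction of $X_0$ to $\mathcal B_0$.

**Correlation.** Given $\Sigma$, the irrelevant proposals are independent of each other and of everything that determines $X_H$. Their terms in $Z_j$ have mean zero, so we may integrate them out of Lemma 3. This gives
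$$\hat F(v)=\mathbb E\big[F(X_H)\,\mathbf c(X_0)^*\mathbf y_n\big],\qquad\mathbf c(x)=\bigotimes_j\big(e^{\mathrm iv_jx_j},\sqrt\kappa\,\beta_j\big).\tag{5}$$
For every $x$ we have $\|\mathbf c(x)\|^2=\prod_j(1+\kappa|\beta_j|^2)\le e^{\kappa L}$.

Now replace $\mathbf c(X_0)$ in (5) by $\mathbf c(\tilde X)$, where $\tilde X\sim D$ is independent of everything else. On the event $\mathcal B_0=\emptyset$, the vector $F(X_H)\mathbf y_n$ does not depend on $X_0$, so the contribution of this event is unchanged.

The vector $\mathbf y_n$ is independent of $(X_0,\tilde X)$. By (3) and Cauchy–Schwarz, the event $\mathcal B_0\ne\emptyset$ contributes at most $\gamma/4$ in modulus, both before and after the replacement. Thus $|\mathbb E\,\mathbf c(\tilde X)^*\mathbf m|\ge\gamma/2$. Some $x$ then has $|\mathbf c(x)^*\mathbf m|\ge\gamma/2$, and we normalize $\mathbf c(x)$. ∎

## Appendix D. Proofs of Theorem 5 and Corollary 6

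### D.1 The Weak Learner

**Generating a history from its endpoint.** Consider a step at site $j$ from $x\sim D$ with proposal $a$. Put $\zeta_Q=\xi_Q\psi_Q(x)$ for $Q\ni j$. The triple $(x,a,\zeta)$ has density proportional to
$$\mu(x)\mu_j(a)\prod_{Q\not\ni j}\psi_Q(x)\prod_{Q\ni j}\mathbf 1[\zeta_Q\le\psi_Q(x)].$$
Let $\iota$ exchange $x_j$ and $a$ when the move is accepted, and let it be the identity otherwise. This map is an involution that preserves the density. The first component of its value is the next state.

To undo step $t$, draw $j$ uniformly, $a\sim\mu_j$, and $\zeta_Q$ uniformly from $[0,\psi_Q(X_t)]$. Then put
$$j_t=j,\qquad(X_{t-1},a_t,\zeta)=\iota(X_t,a,\zeta),\qquad\xi_{t,Q}=\zeta_Q/\psi_Q(X_{t-1}).$$
By the Markov property, repeating this from $X_H=x\sim D$ produces a history with the correct joint law. The seed consists of the sites, the proposals and uniform variables on $[0,1]$. It is independent of $x$.

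**Correlation.** Suppose $|\hat f(w)|\ge\gamma$. In Algorithm 2 we have $\hat F(w-w^0)=\hat f(w)$. By Lemmas 2, 4 and 1, with probability $(\gamma/n)^{O(1)}$ we obtain $|\boldsymbol\phi^*\mathbf m|\ge\eta'=(\gamma/n)^{O(1)}$.

Let $G=\overline{g_{w^0}(X_H)}\,\boldsymbol\phi^*\mathbf y_n$. Then $|\mathbb E[f(X_H)G]|\ge\eta'$, and $\mathbb E|G|^2\le1$ by (3). For one of the four values of $o$ we have $\mathbb E[f\,\mathrm{Re}(oG)]\ge\eta'/2$. Since $|t-\mathrm{clip}(t)|\le t^2$, for this $o$,
$$\mathbb E_{\text{seed}}\,\mathbb E_D[fb]\ge\eta'^2/8-\eta'^2/16=\eta'^2/16.$$
Hence $\mathbb E_D[fb]\ge\eta'^2/32$ for at least an $\eta'^2/32$ fraction of the seeds. So the success probability and the correlation of Algorithm 2 are both at least $(\gamma/n)^{O(1)}$.

### D.2 Proof of Theorem 5

Let $\delta\le\gamma/2$ be an inverse-polynomial lower bound on both of these quantities when Algorithm 2 is run with parameter $\gamma/2$. Start with $h=0$, and repeat the following round.

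1. Run Algorithm 2 on $(f-h)/2$ a total of $O(\delta^{-1}\log(1/\delta))$ times. Add $\pm\mathrm{sign}\,h$ to the resulting candidates.
2. For each candidate $b$, estimate $\mathbb E_D[(f-h)b]$ to within $\delta/2$.
3. If some estimate is at least $3\delta/2$, replace $h$ by $\mathrm{clip}(h+\delta b)$ for that $b$. Otherwise stop.

Choose the numbers of runs and samples so that a round fails with probability at most $\delta^2/20$, and suppose no round fails. An update has true correlation at least $\delta$, so it lowers $\mathbb E_D(f-h)^2$ by at least $\delta^2$. There are thus at most $\delta^{-2}+1$ rounds, and the total failure probability is at most $0.1$.

At termination every candidate has $\mathbb E_D[(f-h)b]<2\delta\le\gamma$. This gives the second inequality of the theorem. If the first were false, step 1 would have produced a $b$ with $\mathbb E_D[(f-h)b/2]\ge\delta$, a contradiction. We evaluate $h$ by replaying the updates, which needs no queries. ∎

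### D.3 Proof of Corollary 6

For (a), Theorem 5 gives
$$\mathbb E[f\,\mathrm{sign}\,h]\ge\mathbb E|h|-\gamma\ge\mathbb E[hg]-\gamma\ge\mathbb E[fg]-(B+1)\gamma.$$
For (b), we have $f-h=f\,|f-h|$, so
$$\mathbb P[\mathrm{sign}\,h\ne f]\le\mathbb E|f-h|\le\mathbb E[(f-h)G]\le B\gamma.$$

It remains to bound the norms. The phase norm is submultiplicative, and $x_j=-\mathrm ie^{\mathrm i\pi x_j/2}$. So parities and indicators of conjunctions have norm at most one, and a decision tree with $s$ leaves has norm at most $s$. For a DNF, let $G$ be twice the number of satisfied terms, minus one.

Every halfspace on the cube has integer weights and threshold of magnitude $2^{O(n\log n)}$ (Muroga et al., 1961). It can therefore be written as $2\cdot\mathbf 1_I(w\cdot x\bmod M)-1$, where $I$ is an interval of $\mathbb Z_M$ and $\log M=O(n\log n)$. For $0<|k|\le M/2$, the $k$th Fourier coefficient of $\mathbf 1_I$ has modulus at most $1/(2|k|)$. The norm of a halfspace is thus $O(n\log n)$. For an intersection or majority, let $G$ be twice the number of satisfied halfspaces, minus a suitable odd integer. ∎

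## Appendix E. Proof of Theorem 8

We replace Lemma 4 and keep the rest of the proof. Let $\Lambda=\lceil C_0\log(n/\gamma)\rceil$ for a large constant $C_0$. Hidden constants below do not depend on $C_0$. By Lemma 2 we may assume that $|\hat F(v)|\ge\gamma$ and $\rho(v)=O(\Lambda)$.

Reduce each $v_j$ modulo $\pi$ to $[-\pi/2,\pi/2]$, which changes $g_v$ only by a sign. Since the $\sigma_j$ are bounded below, $\|v\|^2=O(\Lambda)$.

**Shrinking the frequency.** Under every tilt, the variance of $v\cdot x$ is at most $C_P\|v\|^2$. Integrating twice gives
$$\log\mathbb E_De^{t\,v\cdot(x-\mathbb Ex)}\le C_Pt^2\|v\|^2/2\qquad\text{for real }t.$$
So the entire function $P(t)=\mathbb E_D[Fe^{-\mathrm it\,v\cdot(x-\mathbb Ex)}]$ is bounded by $e^{O(\Lambda)}$ on $|t|\le4$. By Cauchy's estimates, there is $d=O(\Lambda)$ such that its Taylor polynomial $P_d$ of degree $d$ satisfies
$$|P(t)-P_d(t)|\le\tfrac\gamma4(|t|/2)^d\qquad\text{for }|t|\le1.$$
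In particular $|P_d(1)|\ge3\gamma/4$.

Chebyshev's extremal inequality gives $|P_d(1)|\le(2/t_0)^d\max_{[-t_0,t_0]}|P_d|$. Take $t_0=\Lambda^{-3}$. Then some real $t$ with $|t|\le t_0$ satisfies
$$|\hat F(tv)|=|P(t)|\ge\gamma':=\tfrac\gamma2(t_0/2)^d=e^{-O(\Lambda\log\Lambda)}.$$
Replace $v$ by $tv$, so that $\rho(v)=O(\Lambda^{-5})$. This replacement occurs only in the analysis.

**The experiment.** Take $H=n\Lambda^4$ and $\kappa=2\Lambda^4$, and treat every step as relevant. The counts $N_j$ are multinomial, and their joint factorial moments are at most the corresponding powers of $H/n$. Hence $\mathbb E\prod_{j\in T}N_j^2\le(\Lambda^8+\Lambda^4)^{|T|}$, which gives (1).

Identity (5) holds by Lemma 3, and $\kappa\rho(v)\le1$ for large $C_0$. Put $\bar{\mathbf c}=\mathbb E\,\mathbf c(X_0)$. We claim that
$$\big|\mathbb E[F(X_H)(\mathbf c(X_0)-\bar{\mathbf c})^*\mathbf y_n]\big|\le\gamma'/2.\tag{6}$$
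We split the coordinates $T$ at a size $\ell$.

*Large sets.* For every $x$,
$$\sum_{|T|>\ell}|c_T(x)|^2\le\sum_{k>\ell}1/k!\le2^{1-\ell}.$$
By (3) and the independence of $\mathbf y_n$ and $X_0$, these coordinates contribute at most $\gamma'/4$ for a suitable $\ell=O(\Lambda\log\Lambda)$.

*Small sets.* The chain flips each given bit with probability at least $\mu_0e^{-\alpha}/n$, and it stays put with probability at least $\mu_0$. Comparing Dirichlet forms with the Poincaré inequality, its transition operator has norm at most $1-\Omega(1/n)$ on mean-zero functions.

Expand each $Z_j$ as a sum over times. The coordinates with $|T|\le\ell$ give at most $(nH+1)^\ell$ terms of the form
$$\mathbb E\Big[F(X_H)\,\varphi(X_0)\prod_{j\in T}\mathbf 1[j_{t_j}=j]\,\chi_j(a_{t_j})\Big],\qquad\mathbb E\varphi(X_0)=0,\quad|\varphi|\le2.$$
In each term, some run of at least $H/(\ell+1)-1$ consecutive steps contains no $t_j$. Let $G_-$ be the product of $\varphi(X_0)$ and the factors before this run. Let $G_+$ be the product of the remaining factors.

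Since $X_0$ is independent of the sites and proposals, $\mathbb EG_-=0$. We also have $|\chi_j|\le\mu_0^{-1/2}$. Conditioning on the states at the two ends of the run gives
$$|\mathbb E[G_-G_+]|\le2\mu_0^{-\ell/2}\big(1-\Omega(1/n)\big)^{H/(\ell+1)-1}.$$
The sum of all these terms is at most $\exp\big(O(\Lambda^2\log\Lambda)-\Omega(\Lambda^3/\log\Lambda)\big)$, which is below $\gamma'/4$ for large $C_0$. This proves (6).

By (5) and (6), $|\bar{\mathbf c}^*\mathbf m|\ge\gamma'/2$. Since $\|\mathbf c(x)\|\le\sqrt e$ for all $x$, some unit product vector satisfies $|\mathbf c^*\mathbf m|\ge\gamma'/4$. Run Algorithm 2 on this experiment with $\eta=\gamma'/4$, and finish as in Appendix D. The time is $\mathrm{poly}(n/\gamma')=(n/\gamma)^{O(\log\log(n/\gamma))}$. ∎

## References

- A. Bakshi, J. Bostanci, W. Kretschmer, Z. Landau, J. Li, A. Liu, R. O'Donnell, E. Tang. Learning the closest product state. arXiv:2411.04283, 2024.
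- G. Chandrasekaran, J. Gaitonde, A. Moitra, A. Vasilyan. Learning AC⁰ under graphical models. Preprint, 2026.
- G. Chandrasekaran, A. Klivans. Learning juntas under Markov random fields. Preprint, 2025.
- I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos, N. Zarifis. Agnostically learning multi-index models with queries. FOCS, 2024. arXiv:2312.16616.
- R. Edwards, A. Sokal. Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm. Phys. Rev. D, 1988.
- R. Eldan, F. Koehler, O. Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. Probab. Theory Relat. Fields, 2022.
- V. Feldman. On the power of membership queries in agnostic learning. JMLR, 2009.
- V. Feldman. Distribution-specific agnostic boosting. ICS, 2010.
- V. Feldman. Learning DNF expressions from Fourier spectrum. COLT, 2012.
- A. Ferris, G. Vidal. Perfect sampling with unitary tensor networks. Phys. Rev. B, 2012.
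- H. Finner. A generalization of Hölder's inequality and some probability inequalities. Ann. Probab., 1992.
- P. Glynn. Likelihood ratio gradient estimation for stochastic systems. Commun. ACM, 1990.
- O. Goldreich, L. Levin. A hard-core predicate for all one-way functions. STOC, 1989.
- P. Gopalan, A. Kalai, A. Klivans. Agnostically learning decision trees. STOC, 2008.
- P. Gopalan, D. Kane, R. Meka. Pseudorandomness via the discrete Fourier transform. FOCS, 2015.
- M. Heidari, R. Khardon. Learning DNF through generalized Fourier representations. COLT, 2025.
- J. Jackson. An efficient membership-query algorithm for learning DNF with respect to the uniform distribution. JCSS, 1997.
- V. Kanade, E. Mossel. MCMC learning. COLT, 2015.
- A. Klivans, R. Meka. Learning graphical models using multiplicative weights. FOCS, 2017.
- E. Kushilevitz, Y. Mansour. Learning decision trees using the Fourier spectrum. SIAM J. Comput., 1993.
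- E. Lubetzky, A. Sly. Information percolation and cutoff for the stochastic Ising model. J. Amer. Math. Soc., 2016.
- M. Michel, S. Kapfer, W. Krauth. Generalized event-chain Monte Carlo. J. Chem. Phys., 2014.
- E. Mossel, A. Sly. Exact thresholds for Ising–Gibbs samplers on general graphs. Ann. Probab., 2013.
- S. Muroga, I. Toda, S. Takasu. Theory of majority decision elements. J. Franklin Inst., 1961.
- I. Oseledets. Tensor-train decomposition. SIAM J. Sci. Comput., 2011.
- J. Propp, D. Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. Random Struct. Algorithms, 1996.
- L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC, 2009.
- S. Wang, Z. Zhang, T. Zhang. Towards more efficient SPSD matrix approximation and CUR matrix decomposition. JMLR, 2016.
- L. Wu. Poincaré and transportation inequalities for Gibbs measures under the Dobrushin uniqueness condition. Ann. Probab., 2006.
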